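\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bO}{\boldsymbol{O}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
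\newcommand{\tG}{\widetilde{\boldsymbol{G}}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\bth}{\bar{\theta}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\wht}{\widehat{t}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\hFDP}{\widehat{\mathrm{FDP}}}
\newcommand{\Power}{\mathrm{Power}}

\title{Exact Power and Sharp Sample Size for Differentially Private Knockoffs via Johnson--Lindenstrauss Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic power of Model-X knockoffs on data privatized by the Johnson--Lindenstrauss Transform (JLT). Tao and Javanmard introduced this procedure and bounded its power and false discovery proportion. Their theorem needs a linear model, a constant fraction of non-null variables and, at a fixed privacy budget, about $p^3$ observations for $p$ variables. We remove the first two restrictions and the sample size requirement, and replace the bounds by exact limits, including the power at the data-dependent threshold.

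In the linear model, the limits identify the sample size that an $(\epsilon,\delta)$-private JLT release needs. Under linear sparsity it is of order $p^{3/2}\sqrt{\log(1/\delta)}/\epsilon$, and no analysis of the release succeeds with a smaller order. Under sublinear sparsity there is an all-or-nothing transition with an explicit constant, which knockoffs attain. Finally, reweighting the response before the projection lowers the requirement under linear sparsity to $p\sqrt{\log(1/\delta)}/\epsilon$. This dependence on $p$ is optimal even without privacy.
\end{abstract}

\section{Introduction}
\subsection{Differentially Private FDR Control}
A variable selection method applied to personal records should make few false discoveries and reveal little about any one person. The usual formal requirements are control of the false discovery rate (FDR) \cite{BH} and differential privacy \cite{DMNS}. The knockoff filter \cite{BC,CFJL} meets the first in finite samples by comparing each variable with a synthetic null copy. Its guarantee survives any privatization that treats variables and copies symmetrically. What remains to be understood is how much power the privatization costs.

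\subsection{Input Perturbation vs.\ Output Perturbation}
One approach privatizes the selection itself. Examples are the private Benjamini--Hochberg procedure \cite{DSZ}, the peeling of knockoff statistics \cite{CFG}, and stability-based support recovery \cite{GC}. Such methods can exploit strong sparsity, but they spend the privacy budget on a single analysis. We study the other approach, in which a private version of the data is published once and can be reused at no further cost.

\subsection{Johnson--Lindenstrauss Transform (JLT)}
A Gaussian projection of a ridge-augmented data matrix is such a release \cite{BBDS,Sheffet}. Its privacy and its use for least squares have been studied further in \cite{Lev25,Lev26}. Outside differential privacy, \cite{ZLW} treats the Lasso on projected data, and \cite{AAR} the distribution of sketched least squares.

The closest work to ours is that of Tao and Javanmard \cite{TJ}, who run knockoffs on a JLT release using a debiased Lasso statistic. Their main result \cite[Theorem 6]{TJ} gives one-sided asymptotic bounds on the power and the false discovery proportion (FDP) at a fixed threshold. It assumes a linear model with $s_0\sim c_0p$ non-null variables, $c_0>0$, and four growth conditions. These conditions force both the sample size $n$ and the number $r$ of released rows to be much larger than $p^2$. At fixed $\epsilon$, the resulting guarantee asks for $n\gg p^3$. The authors leave open both sublinear sparsity and nonlinear responses.

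\subsection{Our Contribution and Overview}
\begin{itemize}
\item We give exact limits for the power and FDP (Theorem~\ref{thm:main}), which contain \cite[Theorem 6]{TJ} as a special case. They allow $n\asymp p$, $r\asymp p$, arbitrarily strong privacy, nonlinear responses and $s_0=o(p)$. They also give the power at the data-dependent threshold.
\item We show that the resulting sample size is necessary for every analysis of the release in \cite{TJ}, whatever the value of $r$ (Theorem~\ref{thm:lower}). When $s_0=o(p)$, the constants match.
\item We show that reweighting one column before the projection saves a further factor $\sqrt p$ in the cost of privacy (Corollary~\ref{cor:suff}).
\end{itemize}
The table uses the parametrization of \cite{TJ}: $s_0\sim c_0p$, $n=p^\alpha$, $\epsilon=p^\gamma$ with $\gamma\ge0$, and $\log(1/\delta)=O(\log p)$. The signals have equal size.
\begin{center}\small
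\begin{tabular}{lll}
\toprule
 & Power tends to one if & Selection is impossible if\\
\midrule
\cite[Corollaries 1, 3, 4]{TJ} & $\alpha>2$, and $\alpha+\gamma>3$ or $\gamma>3/4$ & \\
Same release, this paper & $\alpha>1$ and $\alpha+\gamma>3/2$ & $\alpha<1$ or $\alpha+\gamma<3/2$\\
Reweighted release & $\alpha>1$ & $\alpha<1$\\
\bottomrule
\end{tabular}
\end{center}

In \cite{TJ}, the Gaussian term comes from the regression noise alone, and the other fluctuations must be negligible. We expand around the population Lasso solution instead. This puts the leading privacy fluctuations into the Gaussian term and leaves a remainder that operator norms control. For $r\asymp p$ we couple the release to a standard Gaussian design and apply the state evolution of Bayati and Montanari \cite{BM}, which was used for non-private knockoffs in \cite{WSBBC,WJ}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:method} describes the procedure. Section~\ref{sec:analysis} contains the power analysis, and Section~\ref{sec:lower} the lower bound. Proofs are in the appendices.

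\section{Preliminary}\label{sec:prelim}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For vectors and matrices, $o_p$ and $O_p$ refer to $\|\cdot\|$. Subscripts on a matrix select columns, and $\bH_{JJ}$ is a principal submatrix. ``With high probability'' means with probability tending to one, and $a\ll b$ means $a=o(b)$. Positive constants $c,C$ may change between lines. Throughout,
\[
m=2p,\qquad \ell=\log(p/s_0),\qquad L=\log(4/\delta),\qquad \eta(x;\lambda)=\mathrm{sign}(x)(|x|-\lambda)_+ .
\]

\subsection{FDR Control and Model-X Knockoffs}
We observe $\bX\in\mbR^{n\times p}$ and $y\in\mbR^n$. The non-null variables form a set $S_0\subset[p]$ of size $s_0$. As in the power analysis of \cite{TJ}, the entries of $\bX$ are i.i.d., so an independent copy $\widetilde\bX$ is a valid knockoff matrix. Put $\bU=[\bX\ \widetilde\bX]$. For statistics $W_1,\dots,W_p$ and $t>0$, let $\hS(t)=\{j:W_j\ge t\}$ and
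\[
\Power(t)=\frac{|\hS(t)\cap S_0|}{s_0},\quad
\FDP(t)=\frac{|\hS(t)\setminus S_0|}{|\hS(t)|\vee1},\quad
\hFDP(t)=\frac{1+|\{j:W_j\le-t\}|}{|\hS(t)|\vee1}.
\]
At level $q\in(0,1)$ the filter returns $\hS(\wht\,)$. Here $\wht$ is the smallest nonzero $|W_j|$ at which $\hFDP\le q$, and $\wht=\infty$ if there is none. With $\sup\emptyset=0$,
\begin{equation}\label{eq:sup}
\Power(\wht\,)=\sup\{\Power(t):t>0,\ \hFDP(t)\le q\}.
\end{equation}

\subsection{Differential Privacy and the JLT}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Prob(\mathcal M(\bA)\in F)\le e^\epsilon\Prob(\mathcal M(\bA')\in F)+\delta$ for all events $F$ and all $\bA,\bA'$ that differ in one row.

\begin{theorem}[{\cite[Theorem A.1]{Sheffet}}]\label{thm:dp}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1/e)$, and let $\bR\in\mbR^{r\times(n+d)}$ have i.i.d.\ $\mcN(0,1/r)$ entries. On matrices $\bA\in\mbR^{n\times d}$ with row norms at most $B$, the release $\bA^*=\bR\left[\begin{smallmatrix}\bA\\ w\bI_d\end{smallmatrix}\right]$ is $(\epsilon,\delta)$-differentially private when
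\begin{equation}\label{eq:w}
w^2=\frac{4B^2}{\epsilon}\left(\sqrt{2rL}+L\right).
\end{equation}
\end{theorem}
For $\epsilon>1$ we use \eqref{eq:w} only to parametrize $w$, for comparison with \cite{TJ}.

\section{Methodology}\label{sec:method}
\subsection{JL Privatization with a Response Weight}
Suppose that the covariates are bounded by $b$ and the response has been clipped to $[-T,T]$. Choose a weight $h\ge1$ and release $\bA=[\bU\ \ hy]$ as in Theorem~\ref{thm:dp}, with $B^2=b^2m+h^2T^2$. Split $\bR=[\bR_1\ \bR_2\ \bR_3]$ into $n$, $m$ and $1$ columns. After dividing the last released column by $h$, the analyst holds
\begin{equation}\label{eq:release}
\bU^*=\bR_1\bU+w\bR_2,\qquad y^*=\bR_1y+(w/h)\bR_3 .
\end{equation}
The release of \cite{TJ} is the case $h=1$. A larger weight helps because the response takes up only a small part of $B^2$. Raising $h$ to $\sqrt p/T$ changes $w$ by a constant factor while dividing the noise added to $y^*$ by $h$.

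\subsection{Feature Statistics: Debiased Private Lasso}
Let $\omega=w^2/n$ and $\phi=1+\omega$. For $\lambda>0$ we use the estimators of \cite{TJ}:
\begin{equation}\label{eq:lasso}
\hth^*=\arg\min_{x\in\mbR^m}\frac1{2n}\|y^*-\bU^*x\|^2+\lambda\|x\|_1,\qquad
\hth^u=\phi\,\hth^*+\frac1n\bU^{*\top}(y^*-\bU^*\hth^*).
\end{equation}
Since $w>0$, the matrix $\bU^*$ has a density, so the minimizer is almost surely unique \cite{Tib}. For a function $f$ and a deterministic scale $a_n>0$, set
\[
W_j=f(\hth^u_j/a_n)-f(\hth^u_{j+p}/a_n).
\]
With $f(x)=|x|$, the selected set does not depend on $a_n$. Because $\phi\hth^*=\eta(\hth^u;\lambda)$, the choice $f(x)=(|x|-\lambda_0)_+$, $a_n=\lambda/\lambda_0$ gives a multiple of the Lasso coefficient difference.

These statistics depend on the release only through $\bA^{*\top}\bA^*$. Given the data, this is a Wishart matrix, so it can be sampled without forming $\bR$ when $r$ is large.

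\subsection{FDR Control and Privacy}
Clipping and weighting act only on the response, and the finite-sample guarantees of \cite{TJ} carry over. Indeed, swapping any set of null variables with their knockoffs preserves the law of \eqref{eq:release} and flips the corresponding $W_j$. Given $(|W_j|)_{j\le p}$, the signs of the nonzero null statistics are therefore independent fair coins. This gives $\E\,\FDP(\wht\,)\le q$ \cite[Theorem 3.4]{CFJL}. Privacy follows from Theorem~\ref{thm:dp} by post-processing.

\section{Analysis of Power and FDR for JL Knockoffs}\label{sec:analysis}
All parameters and distributions may depend on $n$, except the constants $b$ and $K$ below. Here $y$ is the response that enters \eqref{eq:release}, whether clipped or not, and $u_i^\top$ is the $i$th row of $\bU$.

\begin{assumption}\label{a1}
The entries of $\bU$ are i.i.d.\ with mean zero and variance one, and lie in $[-b,b]$.
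\end{assumption}
\begin{assumption}\label{a2}
The pairs $(u_i,y_i)$ are i.i.d., and $(y,\bU_{S_0})$ is independent of the other columns of $\bU$. With $\theta=\E(u_1y_1)$ and $\sigma^2=\E y_1^2-\|\theta\|^2$, we have $\E y_1^4\le K$ and $\sigma^2\ge1/K$.
\end{assumption}
\begin{assumption}\label{a3}
We have $n,r,s_0\to\infty$, $s_0/p\to c_0\in[0,1)$, $w>0$ and $s_0=o(n+w^2)$.
\end{assumption}

The vector $\theta\in\mbR^m$ is supported on $S_0$. In a linear model it is the coefficient vector padded with zeros, and $\sigma^2$ is the noise variance. The last condition in Assumption~\ref{a3} is supplied by the privacy mechanism itself: since $B^2\ge m$, it follows from \eqref{eq:w} whenever $\epsilon=o(\sqrt{rL})$. In particular, it always holds for bounded $\epsilon$.

\subsection{Distributional Characterization of Debiased Private Lasso}
The expected objective in \eqref{eq:lasso} is minimized at $\bth=\eta(\theta;\lambda)/\phi$. Define
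\begin{equation}\label{eq:tau}
v_1=\sigma^2+\|\theta-\bth\|^2,\qquad v_2=v_1+\omega\left(h^{-2}+\|\bth\|^2\right),\qquad
\tau_\lambda^2=\frac{v_1}{n}+\frac{\phi\,v_2}{r}.
\end{equation}
Each $\bth_j$ lies between $0$ and $\theta_j/\phi$, so $(\theta_j-\bth_j)^2+\omega\bth_j^2\le\theta_j^2$. Hence, for every $\lambda\ge0$,
\begin{equation}\label{eq:taubar}
\tau_\lambda^2\le\bar\tau^2:=\frac{\E y_1^2}{n}+\frac{(1+\omega)(\E y_1^2+\omega/h^2)}{r}\le C\tau_\lambda^2 .
\end{equation}
The decomposition below uses
\[
\xi^*=y^*-\bU^*\bth,\qquad N=\frac1n\bU^{*\top}\xi^*-(\theta-\phi\bth),\qquad \bH=\frac{\bU^{*\top}\bU^*}{n\phi}-\bI_m .
\]

\begin{lemma}\label{lem:dec}
A vector $x$ solves the Lasso in \eqref{eq:lasso} if and only if $d=\phi(x-\bth)$ satisfies
\begin{equation}\label{eq:fix}
d=F(d):=\eta(\theta+N-\bH d;\lambda)-\eta(\theta;\lambda).
\end{equation}
For this $d$ we have $\hth^u=\theta+N+\Delta$ with $\Delta=-\bH d$. Under Assumptions~\ref{a1} and~\ref{a2}, $\E N_j=0$ and $\E N_j^2\le2b^2\tau_\lambda^2$ for all $j\in[m]$.
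\end{lemma}

We distinguish three regimes. Each has a noise level $\tau$ and a limiting signal strength $\Theta$, a random variable in $[0,\infty]$. In the list, $j$ is uniform on $S_0$. The limit $\Theta$ always exists along subsequences.
\begin{itemize}
\item[(D)] \emph{Dense signal, large sketch.} Here $c_0>0$, $r/p\to\infty$, and $\lambda>0$ is arbitrary. We set $\tau=\tau_\lambda$ and suppose $|\theta_j|/\tau\Rightarrow\Theta$.
\item[(P)] \emph{Dense signal, proportional sketch.} Here $c_0>0$ and $r/m\to\varrho\in(0,\infty)$. We set $\tau=\tau_0$ and suppose $\lambda/\tau\to\lambda_0\in(0,\infty)$. We also suppose $|\theta_j|/\tau\Rightarrow\Theta$, with $\Prob(\Theta=0)=0$ and $\|\theta\|^2/(s_0\tau^2)\to\E\Theta^2<\infty$.
\item[(S)] \emph{Sparse signal.} Here $c_0=0$, $s_0+\ell=o(r)$ and $\ell=o(n)$. We set $\tau=\tau_\lambda$ and $t_0=\tau\sqrt{2\ell}$, and suppose $\liminf\lambda/t_0>1$ and $|\theta_j|/t_0\Rightarrow\Theta$. Any $\lambda\ge2\bar\tau\sqrt\ell$ qualifies.
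\end{itemize}

Let $Z,Z'$ be standard normal, independent of each other and of all other limiting variables. In regime (D), put $\nu=1$ and $\Psi(x)=x$. In regime (P), let $X_0$ equal $\Theta$ with probability $c_0/2$ and zero otherwise. Let $(\nu,\vartheta)$ be the unique positive solution \cite{BM,MM} of
\begin{equation}\label{eq:se}
\nu^2=1+\frac1\varrho\,\E\big(\eta(X_0+\nu Z;\vartheta)-X_0\big)^2,\qquad
\lambda_0=\vartheta\Big(1-\frac1\varrho\,\Prob(|X_0+\nu Z|>\vartheta)\Big),
\end{equation}
and put $\Psi(x)=\eta(x;\vartheta)+(\lambda_0/\vartheta)(x-\eta(x;\vartheta))$. This map is odd, piecewise linear and strictly increasing.

\begin{theorem}\label{thm:dense}
Let Assumptions~\ref{a1}--\ref{a3} hold in regime (D) or (P). The empirical laws of $(|\hth^u_j|,|\hth^u_{j+p}|)/\tau$ over $j\in S_0$ and over $j\in[p]\setminus S_0$ converge weakly on $[0,\infty]^2$, in probability, to the respective laws of
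\[
\big(|\Psi(\Theta+\nu Z)|,\ |\Psi(\nu Z')|\big)\qquad\text{and}\qquad\big(|\Psi(\nu Z)|,\ |\Psi(\nu Z')|\big).
\]
\end{theorem}

When $s_0=o(p)$, the filter operates in the far tail of the null statistics, and weak convergence is not enough. Let $\mcF$ be the $\sigma$-field generated by $y$, $\bU_{S_0}$, $\bR_1$, $(\bR_2)_{S_0}$ and $\bR_3$.

\begin{theorem}\label{thm:sparse}
Let Assumptions~\ref{a1}--\ref{a3} hold in regime (S). Given $\mcF$, the variables $N_j$, $j\in[m]\setminus S_0$, are i.i.d., and for each fixed $x>0$,
\begin{equation}\label{eq:tail}
\Prob(|N_j|>xt_0\mid\mcF)=\exp\{-(x^2+o_p(1))\,\ell\}.
\end{equation}
For each fixed $\gamma>0$, with high probability at most $s_0/\ell$ indices $j\in[m]$ have $|\Delta_j|>\gamma t_0$.
\end{theorem}

Lemma~\ref{lem:dec} and Theorems~\ref{thm:dense} and~\ref{thm:sparse} are proved in Appendices~\ref{app:dec}, \ref{app:dense} and~\ref{app:sparse}.

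\subsection{Power and FDR Analysis}
Fix a function $f$ that is continuous, even, nondecreasing on $[0,\infty)$ and unbounded. Define
\[
\mathsf W_1=f(\Psi(\Theta+\nu Z))-f(\Psi(\nu Z')),\qquad \mathsf W_0=f(\Psi(\nu Z))-f(\Psi(\nu Z')),
\]
with $\mathsf W_1=\infty$ when $\Theta=\infty$. For $t>0$, let $\beta(t)=\Prob(\mathsf W_1\ge t)$, $\pi(t)=\Prob(\mathsf W_0\ge t)$ and
\[
\alpha(t)=\frac{(1-c_0)\pi(t)}{c_0\beta(t)+(1-c_0)\pi(t)},\qquad
\widehat\alpha(t)=\frac{c_0\Prob(\mathsf W_1\le-t)+(1-c_0)\pi(t)}{c_0\beta(t)+(1-c_0)\pi(t)}.
\]
Finally, let $\beta_*(q)=\sup\{\beta(t):t>0,\ \widehat\alpha(t)\le q\}$. This function is nondecreasing, so it has at most countably many discontinuities.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold. The following limits hold in probability.
\begin{enumerate}
\item[(a)] In regime (D) or (P), let $a_n/\tau\to1$. For every $t>0$,
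\[
\Power(t)\to\beta(t),\qquad\FDP(t)\to\alpha(t),\qquad\hFDP(t)\to\widehat\alpha(t).
\]
At every continuity point $q\in(0,1)$ of $\beta_*$, we have $\Power(\wht\,)\to\beta_*(q)$.
\item[(b)] In regime (S), let $f(x)=|x|$ and $a_n=t_0$. Then $\Power(t)\to\Prob(\Theta>t)$ whenever $t>0$ is not an atom of $\Theta$. Both $\FDP(t)$ and $\hFDP(t)$ tend to one if $t<1$. Both tend to zero if $t>1$ and $\Prob(\Theta>t)>0$. If $\Prob(\Theta=1)=0$, then for every $q\in(0,1)$,
\[
\Power(\wht\,)\to\Prob(\Theta>1).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (b) says that the filter finds the signals above $\tau\sqrt{2\log(p/s_0)}$ and misses those below it. This is the known multiple testing boundary of a Gaussian sequence model with noise level $\tau$ \cite{AC}.

\begin{remark}[Relation to {\cite[Theorem 6]{TJ}}]\label{rem:TJ}\normalfont
That theorem has $h=1$, $\|\theta\|=1$, fixed $\sigma$, $c_0>0$ and $\lambda=O(\sqrt{\log^3p/n_0})$, where $n_0=\min\{n,r\}$. The first of its four conditions implies
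\[
\frac{(2\lambda\sqrt{s_0}+\omega)^2}{\lambda^2\phi}=o\big(\sqrt{n_0/\log p}\,\big).
\]
The numerator is at least $8\lambda\sqrt{s_0}\,\omega$, so $\omega/\phi=o(\log p/\sqrt{s_0})$ and $\omega\to0$. It is also at least $4\lambda^2s_0$, so $n_0\gg p^2\log p$. We are therefore in regime (D), and $\|\theta-\bth\|\le\lambda\sqrt{s_0}+\omega\to0$. It follows that $\tau\sim\sigma\rho_n$, where $\rho_n^2=(n+r+1+w^2)/(nr)$ is the scale used in \cite{TJ}. The three bounds of \cite{TJ} now follow from (a) along subsequences, because $|\Theta+Z|$ stochastically dominates $|\mu_0+Z|$ when $\Theta\ge\mu_0\ge0$.
\end{remark}

\begin{remark}[The privacy floor]\normalfont
Outside that range, $\sigma\rho_n$ can be far too small. Let $r\to\infty$ with the other parameters fixed and $w$ as in \eqref{eq:w}. Then $\rho_n^2\to1/n$, whereas
\[
\tau_\lambda^2\to\frac{\E y_1^2}{n}+\frac{32B^4L}{h^2n^2\epsilon^2}.
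\]
The second term is the cost of privacy that remains however large the sketch is.
\end{remark}

\subsection{Examples: Sufficient Conditions}\label{sec:ex}
Consider the linear model
\begin{equation}\label{eq:lin}
y=\bX\theta_0+\xi,\qquad \xi\sim\mcN(0,\sigma_\xi^2\bI_n),\qquad |\theta_{0,j}|=s_0^{-1/2}\,\mathbf 1\{j\in S_0\},
\end{equation}
where $\xi$ is independent of $\bU$ and $\sigma_\xi>0$ is fixed. Let Assumption~\ref{a1} hold, let $n,s_0\to\infty$ with $s_0/p\to c_0\in[0,1)$, and take $w$ from \eqref{eq:w}. Define
\[
n_*=\frac{8B^2\sqrt{s_0\,\ell\,L}}{h\,\epsilon}.
\]

\begin{example}[Original release]\normalfont
Take $h=1$ and $\log n\ll T^2=O(p)$, so that $n_*\asymp p\sqrt{s_0\ell L}/\epsilon$. The responses are uniformly sub-Gaussian, so with high probability none is clipped. We may therefore analyze the unclipped release, which is that of \cite{TJ}.
\end{example}

\begin{example}[Reweighted release]\normalfont
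Take $h=\sqrt p$ and $T=1$. Then $B^2=(2b^2+1)p$ and $n_*\asymp\sqrt{p\,s_0\ell L}/\epsilon$. A constant fraction of the responses is now clipped, so the nonlinear case of Theorem~\ref{thm:main} is needed.
\end{example}

\begin{corollary}\label{cor:suff}
In model \eqref{eq:lin}, let $n\gg s_0\ell$, $r\gg h^2s_0\ell+L$ and $f(x)=|x|$. Take any $\lambda>0$ if $c_0>0$, and any $\lambda\ge2\bar\tau\sqrt\ell$ if $c_0=0$. Then $\Power(\wht\,)\to1$ in probability for every $q\in(0,1)$ in each of these cases:
\begin{enumerate}
\item[(i)] either release is used and $n\gg n_*$;
\item[(ii)] the original release is used, $c_0=0$ and $\liminf n/n_*>1$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:suff}. For $c_0>0$ and $\epsilon\le1$, the original release thus succeeds with $n\gg p^{3/2}\sqrt L/\epsilon$, and the reweighted release with $n\gg p\sqrt L/\epsilon$.

\section{Baseline: Arbitrary Analyses of the Release}\label{sec:lower}
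We now compare knockoffs with all other selection rules. For a set $\hS\subseteq[p]$, define $\Power$ and $\FDP$ as in Section~\ref{sec:prelim} with $\hS$ in place of $\hS(t)$. We take $q<1-c_0$, since selecting every variable has limiting FDP $1-c_0$.

\begin{theorem}\label{thm:lower}
In the setting of Section~\ref{sec:ex}, let $S_0$ be uniform among the subsets of $[p]$ of size $s_0$, and let the nonzero coefficients be positive. Let $\hS$ be any randomized function of the original release, with any $r\ge1$, and fix $q<1-c_0$. Then
\[
\E\big(\Power\cdot\mathbf 1\{\FDP\le q\}\big)\to0
\]
in each of these cases:
\begin{enumerate}
\item[(i)] $\min\{n,r\}\ll s_0\ell$;
\item[(ii)] $c_0>0$ and $n\ll n_*$;
\item[(iii)] $c_0=0$, $\epsilon\le1$ and $\limsup n/n_*<1$.
\end{enumerate}
If $n\ll s_0\ell$, the conclusion holds for every randomized function of the raw data.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Markov's inequality, a filter run at a level $q'<q$ has $\FDP\le q$ with probability at least $1-q'/q$. So Corollary~\ref{cor:suff} and Theorem~\ref{thm:lower} concern the same notion of success. For $\epsilon\le1$, the original release has $n_*\gg s_0\ell$, and its critical sample size is
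\[
n_*=\frac{8B^2}{\epsilon}\sqrt{s_0\log(p/s_0)\log(4/\delta)} .
\]
This is sharp in order when $c_0>0$, and sharp including the constant when $c_0=0$.

For $c_0>0$, the reweighted release is within a factor $\sqrt L/\epsilon$ of the non-private limit. We do not show that this factor is necessary, nor that the reweighted release is optimal when $c_0=0$. Like the power analysis in \cite{TJ}, ours is limited to independent covariates.

\appendix
\section{Proof of Lemma~\ref{lem:dec} and Auxiliary Results}\label{app:dec}
Put
\[
\bar\xi=y-\bU\bth,\qquad
\bM=\begin{bmatrix}\bU\\ w\bI_m\\ 0\end{bmatrix},\qquad
z=\begin{bmatrix}\bar\xi\\-w\bth\\ w/h\end{bmatrix},\qquad
N^{(1)}=\frac1n\sum_{i=1}^n\big(u_i\bar\xi_i-(\theta-\bth)\big).
\]
Then $\bU^*=\bR\bM$, $\xi^*=\bR z$ and
\begin{equation}\label{eq:Mz}
\bM^\top z/n=N^{(1)}+\theta-\phi\bth .
\end{equation}
The summands of $N^{(1)}$ are centered, and $\E\bar\xi_i^2=v_1\ge1/K$. Since $\|\bth\|\le\|\theta\|\le C$, we also have $\E\bar\xi_i^4\le C$. By Chebyshev's inequality,
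\begin{equation}\label{eq:norms}
\|\bar\xi\|^2=(1+o_p(1))\,nv_1,\qquad\|z\|^2=(1+o_p(1))\,nv_2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Let $g_x=\bU^{*\top}(y^*-\bU^*x)/n$. The vector $x$ is optimal if and only if $g_x\in\lambda\,\partial\|x\|_1$, that is, $\phi x=\eta(\phi x+g_x;\lambda)$. With $d=\phi(x-\bth)$,
\[
\phi x+g_x=\phi\bth+d+(N+\theta-\phi\bth)-(\bI+\bH)d=\theta+N-\bH d .
\]
This proves \eqref{eq:fix} and the decomposition.

By \eqref{eq:Mz}, the mean of $N_j$ given the data is $N_j^{(1)}$, which is centered with variance at most $b^2v_1/n$. The variance of $N_j$ given the data is
\[
\frac{\|\bM_j\|^2\|z\|^2+(\bM_j^\top z)^2}{n^2r}\le\frac{2b^2\phi\|z\|^2}{nr}.
\]
Since $\E\|z\|^2=nv_2$, the moment bound follows.
\end{proof}

\begin{lemma}\label{lem:rip}
Let $k\to\infty$ with $k=o(n\phi)$. Let $\mathcal J$ be a deterministic family of at most $e^k$ subsets of $[m]$, each of size at most $k$. Then
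\[
\max_{J\in\mathcal J}\|\bM_J^\top\bM_J/(n\phi)-\bI\|=o_p(1).
\]
If also $k=o(r)$, then $\max_{J\in\mathcal J}\|\bH_{JJ}\|=o_p(1)$.
\end{lemma}
\begin{proof}
We use the following form of \cite[Theorem 4.6.1]{V}. If $\bG$ has $n'$ independent, centered, isotropic sub-Gaussian rows and at most $k$ columns, then $\|\bG^\top\bG-n'\bI\|\le C(\sqrt{n'k}+k)$ with probability at least $1-2e^{-2k}$. Here $C$ depends only on the sub-Gaussian norm.

Apply this to each $\bU_J$ and take a union bound. The first claim follows, because $\bM_J^\top\bM_J-n\phi\bI=\bU_J^\top\bU_J-n\bI$ and $\sqrt{nk}+k=o(n\phi)$. For the second, condition on $\bU$ and apply the same bound to the standard Gaussian matrices $\sqrt r\,\bR\bM_J(\bM_J^\top\bM_J)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:rep}
On an extended probability space there is $g\sim\mcN(0,\bI_{n+m+1})$, independent of the data, such that
\[
\bR^\top\bR z=\chi_1z+\chi_2\sqrt{nv_2/r}\;g,\qquad\chi_1=1+O_p(r^{-1/2}),\quad\chi_2=1+o_p(1).
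\]
Moreover, $\|\xi^*\|^2=(1+o_p(1))\,nv_2$.
\end{lemma}
\begin{proof}
Condition on the data and let $\bP$ project onto $z^\perp$. The Gaussian matrix $\bR\bP$ is independent of $\bR z$, and $\chi=\|\bR z\|^2/\|z\|^2$ has the law $\chi^2_r/r$. Hence
\[
\bR^\top\bR z=\chi z+(\bR\bP)^\top\bR z=\chi z+\sqrt{\chi/r}\,\|z\|\,\bP g
\]
for a standard Gaussian $g$ independent of $\chi$ and the data. Take $\chi_1=\chi-\sqrt{\chi/r}\,g^\top z/\|z\|$ and $\chi_2=\sqrt\chi\,\|z\|/\sqrt{nv_2}$, and use \eqref{eq:norms}.
\end{proof}

\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}
Let $I$ be $S_0$ or $[p]\setminus S_0$, so that $|I|\asymp m$. Draw $j,l$ independently and uniformly from $I$. It suffices to show that the pairs indexed by $j$ and $l$ converge jointly in law to two independent copies of the stated limit. Indeed, the empirical average of any bounded continuous function then has the right limiting mean and vanishing variance.

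\subsection{Regime (D)}
Lemma~\ref{lem:rip} with $\mathcal J=\{[m]\}$ gives $\|\bH\|=o_p(1)$. Soft thresholding is $1$-Lipschitz, so \eqref{eq:fix} yields $\|d\|\le\|N\|+\|\bH\|\|d\|$. By Lemma~\ref{lem:dec}, $\|N\|=O_p(\tau\sqrt m)$. Therefore $\|\Delta\|=o_p(\tau\sqrt m)$.

By Lemma~\ref{lem:rep} and \eqref{eq:Mz},
\[
N=N^{(1)}+\chi_2\sqrt{v_2/(nr)}\;\bM^\top g+(\chi_1-1)\bM^\top z/n .
\]
Since $\|\bM\|\|z\|/n=O_p(\sqrt{\phi v_2})$, the last term is $O_p(\tau)$. The vector $g'=(\bM^\top\bM)^{-1/2}\bM^\top g$ is standard Gaussian and independent of the data. Lemma~\ref{lem:rip} gives $\bM^\top g=\sqrt{n\phi}\,(g'+o_p(\sqrt m))$. Thus
\begin{equation}\label{eq:approx}
\hth^u=\theta+N^{(1)}+\sqrt{\phi v_2/r}\;g'+o_p(\tau\sqrt m).
\end{equation}
As $|I|\asymp m$, the error in \eqref{eq:approx} is $o_p(\tau)$ at each of the random coordinates $j,j+p,l,l+p$.

It remains to treat $N^{(1)}$. The variables $u_{1a}u_{1a'}-\mathbf 1\{a=a'\}$, for $a\le a'$, are orthogonal and have second moments at most $b^2$. Bessel's inequality gives
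\[
\big\|\E(u_1u_1^\top\bar\xi_1^2)-v_1\bI\big\|_F^2\le2b^2\,\E\bar\xi_1^4\le C .
\]
Since $\|\theta-\bth\|\le C$, it follows that $\|\mathrm{Cov}(u_1\bar\xi_1)-v_1\bI\|_F\le C$. So, outside a vanishing fraction of the pairs $(j,l)$, the four coordinates of $u_1\bar\xi_1/\sqrt{v_1}$ have covariance $\bI_4+o(1)$. Their third moments are uniformly bounded. By Lyapunov's theorem, the four coordinates of $\sqrt{n/v_1}\,N^{(1)}$ converge to $\mcN(0,\bI_4)$ along every sequence of such pairs.

By \eqref{eq:approx} and \eqref{eq:tau}, the four coordinates of $(\hth^u-\theta)/\tau$ therefore converge to $\mcN(0,\bI_4)$, asymptotically independently of $(j,l)$. Since $(|\theta_j|,|\theta_l|)/\tau$ converges to two independent copies of $\Theta$, the claim follows.

\subsection{Regime (P)}
We use the following result of Bayati and Montanari \cite{BM}, in the form recorded in \cite[Section 3.3]{JM} and \cite[Eqs.~(4)--(6)]{MM}.

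\begin{lemma}[\cite{BM}]\label{lem:BM}
Let $\bG\in\mbR^{r\times m}$ have i.i.d.\ $\mcN(0,1/r)$ entries with $r/m\to\varrho\in(0,\infty)$, and let $\zeta\sim\mcN(0,\bI_r)$ be independent of $\bG$. Suppose that the empirical law of the deterministic vector $x_0$ converges, together with its second moment, to the law of a square-integrable $X_0$ with $\Prob(X_0\ne0)>0$. For $\lambda_0>0$, put
\[
x'=\arg\min_x\tfrac12\|\zeta-\bG(x-x_0)\|^2+\lambda_0\|x\|_1,\qquad v'=\lambda_0^{-1}\bG^\top\big(\zeta-\bG(x'-x_0)\big).
\]
Let $(\nu,\vartheta)$ solve \eqref{eq:se} and set $x^d=x'+\vartheta v'$. Then $\|x'-x_0\|=O_p(\sqrt m)$, and the empirical law of $(x_{0,j},x^d_j)$ converges weakly in probability to the law of $(X_0,X_0+\nu Z)$.
\end{lemma}

\paragraph{Step 1: coupling.}
In this subsection, $\bth,v_1,v_2,z,\xi^*$ and $N^{(1)}$ are evaluated at $\lambda=0$, so $\bth=\theta/\phi$. Because $r=o(n\phi)$ and $v_1\le v_2$, we have $\tau^2\sim\phi v_2/r$.

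Let $\bM'=[\bM/\sqrt{n\phi}\ \ z/\sqrt{nv_2}]$. By \eqref{eq:Mz}, the off-diagonal block of $\bM'^\top\bM'$ is $N^{(1)}/\sqrt{\phi v_2}$. Its expected squared norm is at most $b^2m/(n\phi)\to0$. Together with Lemma~\ref{lem:rip} and \eqref{eq:norms}, this gives $\bM'^\top\bM'=\bI+o_p(1)$. The polar decomposition then gives $\bM'=\bO(\bI+o_p(1))$, where $\bO$ has orthonormal columns and depends only on the data.

Write $\bR\bO=[\bG\ \ \zeta/\sqrt r]$. Then $(\bG,\zeta)$ is distributed as in Lemma~\ref{lem:BM}. Since $\|\bR\bO\|=O_p(1)$,
\begin{equation}\label{eq:couple}
\tG:=\frac{\bU^*}{\sqrt{n\phi}}=\bG+o_p(1),\qquad
\widetilde\zeta:=\frac{\sqrt{\phi/n}}{\tau}\,\xi^*=\zeta+o_p(\sqrt m).
\end{equation}
Put $x_0=\theta/\tau$ and $\lambda_n=\lambda/\tau$. Rescaling \eqref{eq:lasso} shows that $\widehat x=\phi\hth^*/\tau$ minimizes $\frac12\|\widetilde\zeta-\tG(x-x_0)\|^2+\lambda_n\|x\|_1$, and that
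\begin{equation}\label{eq:rescaled}
\hth^u/\tau=\widehat x+\tG^\top\big(\widetilde\zeta-\tG(\widehat x-x_0)\big).
\end{equation}
By passing to subsequences, we may assume that the signed empirical law of $x_0$ converges. The signs affect neither \eqref{eq:se} nor the conclusion. Let $x',v',x^d$ be as in Lemma~\ref{lem:BM}. Since $v'\in\partial\|x'\|_1$, we have $x'=\eta(x^d;\vartheta)$ and $x'+\lambda_0v'=\Psi(x^d)$.

\paragraph{Step 2: stability.}
We show that $d'=\widehat x-x'$ is $o_p(\sqrt m)$, adapting the local stability argument of \cite{BM,MM}. By \eqref{eq:couple},
\[
\iota:=\tG^\top\big(\widetilde\zeta-\tG(x'-x_0)\big)-\lambda_nv'=o_p(\sqrt m).
\]
For $\gamma\in(0,1/2)$, let $J=\{j:|v'_j|>1-\gamma\}=\{j:|x^d_j|>(1-\gamma)\vartheta\}$. By Lemma~\ref{lem:BM}, $|J|/r$ converges in probability. By \eqref{eq:se}, its limit tends to $1-\lambda_0/\vartheta<1$ as $\gamma\downarrow0$. Fix $\gamma$ so that $|J|\le(1-2\gamma)r$ with high probability.

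Each term $|\widehat x_j|-|x'_j|-v'_jd'_j$ is nonnegative. For $j\notin J$ we have $x'_j=0$, so the term is at least $\gamma|d'_j|$. Comparing the objective at $\widehat x$ and at $x'$ gives
\begin{equation}\label{eq:basic}
\tfrac12\|\tG d'\|^2+\lambda_n\gamma\|d'_{J^c}\|_1\le\|\iota\|\,\|d'\|.
\end{equation}

Next, with high probability $\|\bG x\|\ge c\|x\|$ for all $x$ with at most $(1-\gamma)r$ nonzero entries. To see this, note that $\|\bG\|\le C$ with high probability, and that $\Prob(\|\bG x\|\le t)\le(Ct)^r$ for a fixed unit vector $x$. Take a $t$-net of the unit sphere on each support. The probability that some such sparse unit vector has $\|\bG x\|\le t$ is at most
\[
2^m(3/t)^{(1-\gamma)r}(Ct)^r+o(1),
\]
which vanishes for small fixed $t$. By \eqref{eq:couple}, $\tG$ has the same property.

Enlarge $J$ to $J'$ by adding the $\lfloor\gamma r\rfloor$ remaining coordinates with the largest $|d'_j|$, or all of them if fewer remain. Then $\|d'_{J'^c}\|\le C\|d'_{J^c}\|_1/\sqrt m$ and $c\|d'_{J'}\|\le\|\tG d'\|+C\|d'_{J'^c}\|$. Combining these with \eqref{eq:basic},
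\[
\|d'\|\le C\sqrt{\|\iota\|\,\|d'\|}+C\,\frac{\|\iota\|}{\sqrt m}\,\|d'\| .
\]
Hence $\|d'\|=o_p(\sqrt m)$, and \eqref{eq:rescaled} gives $\hth^u/\tau=\Psi(x^d)+o_p(\sqrt m)$.

\paragraph{Step 3: pairing.}
Since $\Prob(\Theta=0)=0$, the fraction of $j\in S_0$ with $|x_{0,j}|\le t$ vanishes as $n\to\infty$ and then $t\downarrow0$. Lemma~\ref{lem:BM} therefore applies to the non-null and null coordinates separately. The empirical laws of $|\hth^u_j|/\tau$ over $S_0$ and over $[m]\setminus S_0$ converge to those of $|\Psi(\Theta+\nu Z)|$ and $|\Psi(\nu Z)|$.

The law of $\hth^u$ is invariant under permutations of $[m]\setminus S_0$. Condition on $j\ne l$, on $\hth^u_{S_0}$, and on the multiset of the other entries. The null entries among $j,j+p,l,l+p$ are then a sample without replacement from that multiset. This gives the required joint limit. \qed

\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}
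\paragraph{Step 1: null tails.}
Since $\bth$ is supported on $S_0$, the vectors $\xi^*$ and $a=\bR_1^\top\xi^*/n$ are $\mcF$-measurable. For $j\notin S_0$,
\[
N_j=\bU_j^\top a+(w/n)(\bR_2)_j^\top\xi^* .
\]
Given $\mcF$, these variables are i.i.d. The second term is Gaussian and independent of the first. By Lemma~\ref{lem:rep}, its variance is $(1+o_p(1))\,\omega v_2/r$.

The vector $na$ consists of the first $n$ coordinates of $\bR^\top\bR z$, so $a_i=\chi_1\bar\xi_i/n+\chi_2\sqrt{v_2/(nr)}\,g_i$. Using \eqref{eq:norms}, $\sum_{i\le n}\bar\xi_ig_i=O_p(\sqrt{nv_1})$ and the bounded third moments, we get
\[
\|a\|^2=(1+o_p(1))\Big(\frac{v_1}n+\frac{v_2}r\Big),\qquad\sum_i|a_i|^3=O_p(\tau^3/\sqrt n).
\]
The conditional variance of $N_j$ is thus $(1+o_p(1))\tau^2$. The log moment generating function of an entry of $\bU$ has third derivative bounded by $(2b)^3$. Hence, uniformly in $t\in\mbR$,
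\[
\log\E\big(e^{tN_j/\tau}\mid\mcF\big)=(1+o_p(1))\,t^2/2+O_p(|t|^3/\sqrt n).
\]
As $\ell=o(n)$, there are events of high probability on which $\ell^{-1}\log\E(e^{x\sqrt\ell N_j/\tau}\mid\mcF)\to x^2/2$ uniformly, for each $x\in\mbR$. Apply the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} to any sequence of realizations in these events. It shows that $N_j/(\tau\sqrt\ell)$ obeys a large deviation principle with speed $\ell$ and rate $x^2/2$. This gives \eqref{eq:tail}.

For $v\ge t\ge\sqrt2$ we have $v^2\le t^2e^{t(v-t)}$. Taking $v=|N_j|/\tau$ and $t=x\sqrt{2\ell}$ gives in addition
\begin{equation}\label{eq:trunc}
\E\big(N_j^2\,\mathbf 1\{|N_j|>xt_0\}\mid\mcF\big)\le\tau^2\exp\{-(x^2+o_p(1))\,\ell\}.
\end{equation}

\paragraph{Step 2: locating the solution.}
We use a contraction on sparse vectors, as in the analysis of iterative thresholding \cite{BD}. Let $k=\lfloor s_0/\ell\rfloor$ and $\mathcal J=\{S_0\cup J:|J|\le8(k+1)\}$. Because $k+1\ge s_0/\ell$,
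\[
\log|\mathcal J|\le8(k+1)\log(m\ell/s_0)=O(s_0+\ell).
\]
By Lemma~\ref{lem:rip}, $\kappa:=\max_{J\in\mathcal J}\|\bH_{JJ}\|=o_p(1)$.

Choose $\gamma_0>0$ with $\lambda\ge(1+2\gamma_0)t_0$ for large $n$, and let $J_1=\{j\notin S_0:|N_j|>(1+\gamma_0)t_0\}$. Since $m=2s_0e^\ell$, the bound \eqref{eq:trunc} gives $\|N_{J_1}\|^2=o_p(s_0\tau^2)$. Each index in $J_1$ contributes at least $2\ell\tau^2$, so $|J_1|\le k$ with high probability. By Lemma~\ref{lem:dec}, $D:=2\|N_{S_0\cup J_1}\|=O_p(\tau\sqrt{s_0})$. Define the closed set
\[
\mathcal C=\{d\in\mbR^m:\ |\mathrm{supp}(d)\setminus S_0|\le2k,\ \|d\|\le D\}.
\]
For each fixed $\gamma>0$, with high probability
\begin{equation}\label{eq:few}
|\{j\in[m]:|(\bH d)_j|>\gamma t_0\}|\le k\qquad\text{for all }d\in\mathcal C.
\end{equation}
Otherwise, restricting $\bH d$ to $k+1$ such indices would give $2\gamma^2\tau^2s_0\le(k+1)\gamma^2t_0^2\le\kappa^2D^2=o_p(\tau^2s_0)$.

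Work on the event where $\kappa\le1/2$, $|J_1|\le k$, and \eqref{eq:few} holds for $\gamma_0$. Let $d\in\mathcal C$ and $j\notin S_0\cup J_1$. Then $|N_j|\le\lambda-\gamma_0t_0$. So $F(d)_j=0$ unless $|(\bH d)_j|>\gamma_0t_0$, and in any case $|F(d)_j|\le|(\bH d)_j|$. Thus $F(d)$ has at most $2k$ nonzero entries outside $S_0$, and
\[
\|F(d)\|\le\|N_{S_0\cup J_1}\|+\kappa\|d\|\le D .
\]
So $F$ maps $\mathcal C$ into itself.

For $d,d'\in\mathcal C$, the supports of $d,d',F(d),F(d')$ lie in a single member of $\mathcal J$. Hence $\|F(d)-F(d')\|\le\kappa\|d-d'\|$, and $F$ has a fixed point in $\mathcal C$. By Lemma~\ref{lem:dec} and uniqueness of the Lasso solution, this point is $\phi(\hth^*-\bth)$. The claim about $\Delta$ now follows from \eqref{eq:few}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\paragraph{Part (a).}
For real $t$, consider the subsets $\{f(x)-f(x')\ge t\}$ and $\{f(x)-f(x')>t\}$ of $[0,\infty]\times[0,\infty)$. Each is preserved by increasing $x$ or decreasing $x'$. In the open quadrant, its boundary therefore meets every line of slope $-1$ at most once, and so has Lebesgue measure zero. All points with $x=\infty$ are interior, since $f$ is continuous and unbounded. The limit laws in Theorem~\ref{thm:dense} are absolutely continuous on $\{x<\infty\}$, so these are continuity sets.

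It follows that the frequencies of $\{W_j\ge t\}$ and $\{W_j>t\}$, over $S_0$ and over $[p]\setminus S_0$, converge to the corresponding probabilities for $\mathsf W_1$ and $\mathsf W_0$. By monotonicity, as in the Glivenko--Cantelli theorem, the convergence is uniform for $t$ in bounded sets. Since $\mathsf W_0$ is symmetric and $\pi(t)>0$ for all $t$, the three stated limits hold uniformly on every interval $(0,t_1]$.

Now use \eqref{eq:sup}, and fix $q'<q<q''$. If $\widehat\alpha(t)\le q'$, then $\hFDP(t)\le q$ with high probability. Hence $\Power(\wht\,)\ge\beta_*(q')-o_p(1)$. Conversely, with high probability every $t\le t_1$ with $\hFDP(t)\le q$ has $\widehat\alpha(t)\le q''$. Therefore
\[
\Power(\wht\,)\le\max\{\beta_*(q''),\beta(t_1)\}+o_p(1).
\]
As $t_1\to\infty$, $\beta(t_1)$ decreases to $\Prob(\Theta=\infty)$. If this probability is positive, then $\widehat\alpha(t)\to0$ as $t\to\infty$, so the probability is at most $\beta_*(q'')$. Letting $t_1\to\infty$ and then $q',q''\to q$ proves (a).

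\paragraph{Part (b).}
We first establish three facts.

\emph{Non-nulls.} Fix $\gamma>0$. By the moment bound in Lemma~\ref{lem:dec}, only $O_p(s_0/\ell)$ indices $j\in S_0$ have $|N_j|\vee|N_{j+p}|>\gamma t_0$. With Theorem~\ref{thm:sparse}, all but $o_p(s_0)$ indices $j\in S_0$ satisfy $\big|W_j-|\theta_j|/t_0\big|\le4\gamma$. This gives the limit of $\Power(t)$. It also shows that for each $t>0$, only $o_p(s_0)$ non-nulls have $W_j\le-t$.

\emph{Nulls above the boundary.} Let $V(t)=|\{j\in[p]\setminus S_0:|W_j|\ge t\}|$. Let $t>1$ and $x\in(1,t)$. A null counted in $V(t)$ has, at $j$ or at $j+p$, either $|N|>xt_0$ or $|\Delta|\ge(t-x)t_0$. By Theorem~\ref{thm:sparse} and $m=2s_0e^\ell$, we get $V(t)=o_p(s_0)$.

\emph{Nulls below the boundary.} Let $t<1$, $x\in(t,1)$ and $\gamma=(x-t)/3$. Given $\mcF$, the number of nulls with $|N_j|>xt_0$ and $|N_{j+p}|\le\gamma t_0$ is binomial with mean $s_0\exp\{(1-x^2+o_p(1))\ell\}$. All but $o_p(s_0)$ of these have $W_j\ge t$. Hence $V(t)/s_0\to\infty$ in probability.

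The first two facts give the limits for $t>1$. For $t<1$, list the nonzero null statistics by decreasing magnitude, breaking ties by index. Given the magnitudes, their signs are independent fair coins. By the strong law of large numbers, the fraction of negative signs among the first $i$ is $1/2+o_p(1)$, uniformly in $i\ge s_0$. The non-nulls change any count by at most $s_0=o_p(V(t))$. Thus $\FDP$ and $\hFDP$ tend to one uniformly on $(0,t]$.

Consequently, for every $t<1$ we have $\wht>t$ with high probability. Letting $t\uparrow1$ gives $\Power(\wht\,)\le\Prob(\Theta\ge1)+o_p(1)$. If $\Prob(\Theta>1)>0$, then $\hFDP(t)\to0$ for all $t>1$ close enough to one. By \eqref{eq:sup}, letting $t\downarrow1$ gives $\Power(\wht\,)\ge\Prob(\Theta>1)-o_p(1)$. \qed

\section{Proof of Corollary~\ref{cor:suff}}\label{app:suff}
For the original release we work with the unclipped response. Assumption~\ref{a2} then holds with $\theta=(\theta_0,0)$.

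For the reweighted release, let $\psi$ denote clipping to $[-1,1]$, and put $\Gamma(t)=\E\psi(t+\xi_1)$. The derivative $\Gamma'(t)=\Prob(|t+\xi_1|<1)$ is continuous and positive. Fix $j\in S_0$, let $V=\sum_{l\ne j}\theta_{0,l}u_{1l}$, and let $u'$ be an independent copy of $u=u_{1j}$. Then
\[
\theta_j=\tfrac12\,\E\Big[(u-u')\big(\Gamma(\theta_{0,j}u+V)-\Gamma(\theta_{0,j}u'+V)\big)\Big].
\]
The integrand has the sign of $\theta_{0,j}$, and $\Prob(|V|\le2)\ge3/4$. Hence
\[
|\theta_j|\ge\tfrac34\,|\theta_{0,j}|\min_{|t|\le b+2}\Gamma'(t)\ge c/\sqrt{s_0}.
\]
Similarly, $\sigma^2$ is at least the expected conditional variance of the clipped response given $u_1$. This is at least $\frac34\min_{|t|\le2}\mathrm{Var}\,\psi(t+\xi_1)>0$. So Assumption~\ref{a2} holds for this release too.

Since $\ell$ is bounded away from zero, the hypotheses give Assumption~\ref{a3}. Along subsequences, we are in regime (D) if $c_0>0$ and in regime (S) if $c_0=0$. Because $L=o(r)$, formula \eqref{eq:w} gives
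\[
Q:=\frac{2s_0\ell\,\omega^2}{h^2r}\sim\Big(\frac{n_*}{n}\Big)^2,\qquad
\frac{2s_0\ell\,\omega}{r}=\sqrt{Q\cdot\frac{2s_0\ell h^2}{r}}=o(\sqrt Q).
\]
Expanding \eqref{eq:taubar} and using $\min\{n,r\}\gg s_0\ell$, we obtain
\[
2s_0\ell\,\tau^2\le(1+o(1))\,(n_*/n)^2+o(1).
\]
In case (i), this gives $\Theta=\infty$ almost surely. If $c_0>0$, then $\beta\equiv1$ and $\widehat\alpha(t)\to0$ as $t\to\infty$, so $\beta_*\equiv1$. In case (ii), it gives $\Theta\ge\liminf n/n_*>1$. In both cases Theorem~\ref{thm:main} yields $\Power(\wht\,)\to1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Removing the clipping changes the expectation by $o(1)$, so we work with the unclipped release. As in the oracle argument of \cite{JM}, we reveal the support except for one coordinate.

Write $S_0=S'\cup\{j\}$, where $S'$ is uniform of size $s_0-1$ and $j$ is uniform outside $S'$. Let $\mu=s_0^{-1/2}$. Let $\Prob$ be the true law, and let $\Prob'$ be the law in which the response is replaced by $y'=y-\mu\bU_j$. Under $\Prob$, the index $j$ is uniform on $S_0$ given $(S_0,\hS)$. Under $\Prob'$, it is uniform on $[p]\setminus S'$ given $(S',\hS)$.

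\paragraph{Step 1: the likelihood ratio.}
In each case we choose an observation that determines $(S',j,\bA^*)$. Let $\Lambda$ be its log-likelihood ratio of $\Prob$ to $\Prob'$. We find a random $\mathcal K$ such that, under $\Prob$ and suitable conditioning, $\Lambda$ has mean in $[0,\mathcal K]$ and variance at most $2\mathcal K$.

In case (i), let $\bP$ project onto the row space of $\bR_1$. Observe $(S',j,\bU,\bR)$ and the image of the response under $\bP$. Given $(S',j,\bU,\bR)$, we have $\Lambda\sim\mcN(\mathcal K,2\mathcal K)$ with $\mathcal K=\mu^2\|\bP\bU_j\|^2/(2\sigma_\xi^2)$. Moreover,
\[
\E\mathcal K=\frac{\min\{n,r\}}{2\sigma_\xi^2s_0}=o(\ell).
\]
Taking $\bP=\bI_n$ gives the same conclusion for the raw data when $n\ll s_0\ell$.

In cases (ii) and (iii), observe $(S',j,\bU,\xi,\bA^*)$. Given the first four entries, the rows of $\sqrt r\bA^*$ are i.i.d.\ $\mcN(0,\bS)$ under $\Prob$ and $\mcN(0,\bS')$ under $\Prob'$. Here $\bS=[\bU\ y]^\top[\bU\ y]+w^2\bI$, and $\bS'$ is the same matrix with $y'$ in place of $y$. Put $\bD=\bS-\bS'$ and $\bS_t=\bS'+t\bD$, so that $\bS_t\succeq w^2\bI$ for $t\in[0,1]$. The conditional mean and variance of $\Lambda$ are
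\[
\frac r2\int_0^1(1-t)\,\|\bS_t^{-1/2}\bD\bS_t^{-1/2}\|_F^2\,dt
\qquad\text{and}\qquad
\frac r2\,\|\bS'^{-1/2}\bD\bS'^{-1/2}\|_F^2 .
\]
The first expression is Taylor's formula for $-\log\det$ applied to the Gaussian Kullback--Leibler divergence. We may therefore take $\mathcal K=r\|\bD\|_F^2/(4w^4)$. Now
\[
\|\bD\|_F^2=2\mu^2\|\bU^\top\bU_j\|^2+\big(2\mu\bU_j^\top y'+\mu^2\|\bU_j\|^2\big)^2
=2\mu^2\big\{(1+o_p(1))n^2+O_p(np)\big\}.
\]
Here we used $\mu\to0$ and the independence of $\bU_j$ from $y'$ and from the other columns. Since $w^4\ge32B^4rL/\epsilon^2$, the sketch size cancels:
\[
\mathcal K\le\ell\cdot\frac{(1+o_p(1))n^2+O_p(np)}{n_*^2}.
\]
In case (ii), we pass to a subsequence on which either $n\ll p$, which is case (i), or $p=O(n)$, which gives $\mathcal K=o_p(1)$. In case (iii) we have $p=o(n_*)$, so $\mathcal K\le(1-2\gamma)\ell$ with high probability for some $\gamma>0$.

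By Chebyshev's inequality, in all cases we have the following. If $c_0=0$, then $\Prob(\Lambda>(1-\gamma)\ell)\to0$ for some $\gamma>0$. If $c_0>0$, then $\Lambda\to0$ in $\Prob$-probability, so the total variation distance $\E(1-e^{-\Lambda})_+$ tends to zero.

\paragraph{Step 2: the case $c_0=0$.}
If $\FDP\le q$, then $|\hS|\le s_0/(1-q)$. Let $\mathcal E=\{j\in\hS,\ |\hS|\le s_0/(1-q)\}$. Then
\[
\E\big(\Power\cdot\mathbf 1\{\FDP\le q\}\big)\le\Prob(\mathcal E)\le e^{(1-\gamma)\ell}\,\Prob'(\mathcal E)+o(1)
\le\frac{e^{(1-\gamma)\ell}s_0}{(1-q)(p-s_0)}+o(1)\to0 .
\]

\paragraph{Step 3: the case $c_0>0$.}
For $S\subset[p]$, put
\[
F_0(S)=\frac{|\hS\setminus S|}{p-|S|},\qquad F_1(S)=\frac{|\hS\cap S|}{|S|}-F_0(S).
\]
Both are bounded, and both change by $O(1/p)$ when $S_0$ is replaced by $S'$. Using the uniformity of $j$ under each law and the total variation bound,
\[
\E F_1(S_0)^2=\E\big[F_1(S_0)\big(\mathbf 1\{j\in\hS\}-F_0(S_0)\big)\big]
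=\E'\big[F_1(S')\big(\mathbf 1\{j\in\hS\}-F_0(S')\big)\big]+o(1)=o(1).
\]
On $\{\FDP\le q\}$ we have
\[
F_0(S_0)\le\frac{q}{1-q}\cdot\frac{s_0}{p-s_0}\cdot\Power .
\]
The coefficient converges to a number below one, because $q<1-c_0$. Hence $F_1(S_0)\ge c\cdot\Power$ on this event, and the theorem follows. \qed

\end{document}
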